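# BSF: Asymptotically Optimal Multi-Robot Path Planning under Differential Constraints, for Random Labels at Small Constant Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider moving $n$ labeled discs or balls of radius $r$, from rest to rest, between two formations of radius at most $r_b$ in obstacle-free 2D or 3D space. The norms of velocity, acceleration, and higher derivatives up to any fixed order may be bounded. We assume uniformly random labels and a spacing condition. The condition holds, for example, when the robots fill a disc or ball at a sufficiently large constant spacing.

Under these assumptions, collision avoidance is asymptotically free. In $O(n\log^2(r_b/r))$ operations we compute a motion that can be timed so that its expected makespan, total distance, or control effort (such as the minimum-snap cost) is $1+o(1)$ times what it would be if robots could pass through each other. Between two short local rearrangements, all robots make one simultaneous straight flight. The flights come from a lattice in a division algebra.

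Given a smooth straight-line schedule that pauses at both ends, each robot can follow it to within $O(\sqrt{rr_b})$ in expectation, derivatives included. At constant density, we prove that no planner improves this order when the deviation includes position, velocity, and acceleration.

## I. Introduction

Labeled multi-robot path planning asks for collision-free trajectories that bring every robot to its own goal. In open space there is an obvious lower bound on the cost: let each robot fly straight to its goal as if it were alone. The basic question is how much must be added to avoid collisions.

Han, Rodriguez, and Yu [1] showed that a constant factor suffices, in expectation, for densely packed, speed-limited robots with uniformly random labels. Their SEAR pipeline expands the formations, snaps them to a grid, and routes on the grid. They name two directions for further work: better optimality, and generic support for differential constraints, as needed by aerial swarms.

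These two aims appear to conflict. At constant density in $\mathbb R^k$, a typical straight flight meets on the order of $n^{1/k}$ other robots. A robot cruising with limited acceleration has no time to dodge them one by one. Stopping in mid-route, or following a fixed set of lane directions, loses a constant factor.

This paper achieves both aims when the formations satisfy a spacing condition that permits a small constant density. It makes two main contributions.

First, we give the *book–shuffle–fly* (BSF) pipeline. It rests on a fixed timetable of straight flights, no two of which collide, that offers a flight within $O(\sqrt{rr_b})$ of every start–goal pair. Each robot books a nearby flight, moves to its departure point, flies, and moves from its arrival point to its goal. For random labels, the optimality ratio tends to $1$ at a polynomial rate for makespan, total distance, and control effort, under rest-to-rest integrator dynamics of any fixed order (Theorem III.3).

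Second, we show that $\sqrt{rr_b}$ is the true size of the correction that collisions force. At constant density and for almost all labelings, every plan makes half of the robots deviate by this order from a smooth straight-line schedule, in position, velocity, or acceleration (Theorem III.1).

**Related work.** Demaine et al. [2] obtain constant-factor optimal makespan on grids and for separated discs. Chinta, Han, and Yu [3] treat discs at high density in a bounded workspace. For random instances on an $m_1\times m_2$ grid with $m_1\ge m_2$, Guo and Yu [4] reach the asymptotic ratio $1+m_2/(m_1+m_2)$, which is $1.5$ on a square. These results allow instantaneous changes of velocity.

Among kinodynamic planners, db-CBS [5] approaches the optimum as its computing time grows, and recent methods handle very large fleets [6], [7]. We know of no earlier polynomial-time planner whose ratio provably tends to $1$ at fixed density under an acceleration bound. Synchronized straight flights are used in CAPT [8] for *unlabeled* robots, where collisions are avoided by choosing the assignment.

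Several of our tools come from elsewhere. Matrix lattices with determinants bounded away from zero are classical, and they underlie space–time block codes [9], [10]. Discs in non-colliding free flight correspond to cylinder packings. K. Kuperberg [11] constructed nonparallel cylinder packings of positive density; see also Benjamini, Shamov, and Weiss [12]. We need the further property that the flights approximate all start–goal pairs.

Our local rearrangement uses grid snapping as in [1], [2], followed by the Beneš network [13]. Similar hypercube routing is used for atom arrays [14]. The lower bound combines the Kleitman–Winston counting method [15] with a Córdoba-type overlap estimate [16].

**Organization.** Section II defines the problem. Section III proves the lower bounds, outlines BSF, and states its guarantees. Section IV describes and analyzes each step. Section V concludes.

## II. Problem Formulation

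Fix $k\in\{2,3\}$ and an integer $q\ge1$. The robots are $n$ balls of radius $r$ in $\mathbb R^k$, whose centers must stay more than $2r$ apart. The initial and goal configurations are $X^I=(x_i^I)$ and $X^G=(x_i^G)$.

As in [1], let $o^I,o^G$ be the centers of the smallest balls enclosing the robots in these configurations. Let $r_b$ be the larger of the two radii, and let $d=\|o^I-o^G\|$. Comparing volumes gives
$$n\le (r_b/r)^k. \tag{1}$$
Write $d_i=\|x_i^G-x_i^I\|$ and $D=\max_i d_i$.

A *plan* consists of collision-free trajectories $x_i:[0,T]\to\mathbb R^k$ from $x_i^I$ to $x_i^G$. We require that $x_i^{(q-1)}$ be Lipschitz and that the derivatives of orders $1,\dots,q-1$ vanish at both ends. Bounds on $q$-th derivatives are understood almost everywhere.

**Problem 1.** Find a plan that minimizes one of the following.

1. The *makespan* $T$, subject to $\|x_i^{(\nu)}\|\le a_\nu$ for $1\le\nu\le q$. Here $a_\nu\in(0,\infty]$ and $a_q<\infty$.
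2. The *total distance* $L=\sum_i\int\|x_i'\|$.
3. The *effort* $J=\sum_i\int_0^1\|x_i^{(q)}\|^2$, with the horizon normalized to $T=1$.

The model of [1] is $q=1$, $a_1=1$. For $q=4$, $J$ is the minimum-snap cost used for quadrotors [17].

The starts and the set of goal points are fixed. *Random labels* means that the goal points are assigned to the robots by a uniformly random bijection. A configuration is *$\sigma$-separated* if its centers are at least $\sigma$ apart.

**Definition II.1.** An instance is *spaced* if $X^I$ and $X^G$ are $\sigma$-separated for
$$\sigma=C_0\sqrt{rr_b}\;n^{-1/(2k)}, \tag{2}$$
where $C_0$ is a constant fixed in Section IV-B. It is *$\beta$-compact* if $r_b\le\beta rn^{1/k}$.

Formations with spacing $\sigma'$ and $r_b\le b\sigma' n^{1/k}$ are spaced as soon as $\sigma'\ge bC_0^2r$. Thus a grid of sufficiently large constant pitch that fills a ball or a cube is both spaced and $O(1)$-compact. Its density does not decrease with $n$.

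A *profile* is a scalar function $\phi$ that goes from $0$ to $1$, with the regularity and end conditions of a trajectory. It defines the *nominal trajectories*
$$\bar x_i(t)=x_i^I+\phi(t)(x_i^G-x_i^I),$$
which generally collide. A *resting profile* is a $C^q$ profile $\phi:[0,1]\to[0,1]$ that is constant near $0$ and near $1$. For a plan on $[0,1]$, the *deviation* of robot $i$ is
$$\Delta_i=\max_{0\le\nu\le q}\ \sup_t\|(x_i-\bar x_i)^{(\nu)}(t)\|.$$

Throughout, $n$ is sufficiently large. Implicit constants depend only on $k$ and $q$, and on $\beta$ and $\phi$ where these appear. They do not depend on the $a_\nu$. Running times count real arithmetic operations, including rounding to integers.

## III. Main Results

### A. Lower Bounds from Single Robots

Let $\tau(\ell)$ be the least time in which one robot on a line covers distance $\ell$ from rest to rest within the bounds $a_\nu$. The minimum exists by the Arzelà–Ascoli theorem. Let $\psi$ be the increasing polynomial profile on $[0,1]$ with $\psi'(t)$ proportional to $t^{q-1}(1-t)^{q-1}$. Define
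$$T_0=\tau(D),\qquad L_0=\sum_i d_i,\qquad J_0=c_q\sum_i d_i^2,\qquad c_q=\int_0^1(\psi^{(q)})^2 .$$

**Lemma III.1.**

*(a) Every plan has $T\ge T_0$, $L\ge L_0$, and $J\ge J_0$ in the respective problems. More precisely, if $e_i=x_i-\bar x_i$ for the profile $\psi$, then $J=J_0+\sum_i\int\|e_i^{(q)}\|^2$.*

*(b) The function $\tau$ is nondecreasing and subadditive, and $\tau(\lambda\ell)\le\max(\lambda,\lambda^{1/q})\,\tau(\ell)$.*

*(c) The motion $\ell\psi(t/T)$ obeys the bounds $a_\nu$ for some $T=O(\tau(\ell))$.*

*Proof.* (a) For $T$ and $L$, project each trajectory onto the line through its endpoints. For $J$, integrate $\int e_i^{(q)}\cdot\bar x_i^{(q)}$ by parts $q$ times. It vanishes because $\psi$ has degree $2q-1$ and $e_i,\dots,e_i^{(q-1)}$ vanish at both ends.

(b) Concatenating motions gives subadditivity. If $f$ obeys the bounds, so does $\lambda f(t/\lambda')$ with $\lambda'=\max(\lambda,\lambda^{1/q})$. This gives the inequality, and hence monotonicity.

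(c) Taylor's formula gives $\ell\le a_\nu\tau(\ell)^\nu$ for $1\le\nu\le q$. It therefore suffices to take $T=\tau(\ell)\max_\nu\|\psi^{(\nu)}\|_\infty^{1/\nu}$. ∎

**Lemma III.2.** *For a spaced instance with random labels, let $\rho=\sigma n^{1/k}/10$. With probability at least $1-2^{-n/2}$, at least half of the robots have $d_i>\rho$. On this event $T_0\ge\tau(\rho)$, $L_0\ge n\rho/2$, and $J_0\ge c_qn\rho^2/2$.*

*Proof.* By volume, at most $(1+2\rho/\sigma)^k\le n/16$ goals lie within $\rho$ of any point. Let $m=\lceil n/2\rceil$. A given set of $m$ robots all have $d_i\le\rho$ with probability at most $(n/16)^m/(n/2)^m=8^{-m}$. There are at most $2^n$ such sets. ∎

### B. Lower Bounds from Collisions

We first show that a crowded region admits few patterns of collision-free straight motion.

Let $Q$ be a cube made of $V$ half-open unit cells of the integer grid. A *track* is a map $t\mapsto a+t(b-a)$ on $[0,1]$, with $a,b\in Q\cap\mathbb Z^k$. Two distinct tracks *conflict* if they are in the same cell at some time.

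**Lemma III.3.** *There are $e^{O(V)}$ conflict-free sets of tracks.*

*Proof.* Put $K_0=2\cdot3^k$. We claim that any family of $M\ge K_0V$ tracks has a member that conflicts with at least
$$g_M=\tfrac1{20}(M/V)^{1+1/k}$$
other members.

Write $K=M/V$. Let $\omega(\xi,\xi')$ be the measure of the set of times at which $\xi$ and $\xi'$ share a cell. Applying Cauchy–Schwarz at each time gives $\sum_{\xi,\xi'}\omega(\xi,\xi')\ge M^2/V$. Hence some $\xi$ has $\sum_{\xi'}\omega(\xi,\xi')\ge K$.

Let $B=(K/2)^{1/k}/3\ge1$. Velocities are integer vectors, and at any time a cell contains at most one track of each velocity. So the tracks whose velocity is within $B$ of that of $\xi$, in the maximum norm, contribute at most $(3B)^k=K/2$ to the sum. Every other track contributes at most $2/B$. Thus at least $KB/4\ge g_M$ tracks conflict with $\xi$, which proves the claim.

Set $y_M=1$ for $M<K_0V$, and $y_M=\ln(1+g_M)/g_M$ otherwise. This sequence is nonincreasing. Let $f(M)=y_1+\dots+y_M$. We show by induction that a family of $M$ tracks has at most $e^{f(M)}$ conflict-free subsets.

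For $M<K_0V$ this follows from $2^M\le e^M$. Otherwise, take $\xi$ as in the claim. At most $e^{f(M-1)}$ conflict-free subsets omit $\xi$. Those that contain $\xi$ omit at least $g_M$ other tracks, so there are at most $e^{f(M-1)-g_My_M}$ of them. Since
$$e^{-g_My_M}=\frac1{1+g_M}\le y_M,$$
the total is at most $e^{f(M-1)}(1+y_M)\le e^{f(M)}$.

Finally, for every $M$,
$$f(M)\le K_0V+V\int_0^\infty\frac{\ln(1+K^{1+1/k}/20)}{K^{1+1/k}/20}\,dK=O(V).\qquad ∎$$

**Theorem III.1.** *Let $q\ge2$ and fix a resting profile $\phi$. For a $\beta$-compact instance with random labels, the following holds with probability at least $1-2^{-n}$. In every plan on $[0,1]$, at least half of the robots have $\Delta_i=\Omega(\sqrt{rr_b})$.*

*Proof.* Choose units with $r=4$. Take a closed interval on which $\phi'>0$, and use $u=\phi(t)\in[u_0,u_1]$ as time there. As a function of $u$, the error $e_i=x_i-\bar x_i$ and its first two derivatives are $O(\Delta_i)$. Subtract $(1-u)o^I+uo^G$ from all trajectories. This affects neither collisions nor errors, and lets us assume $o^I=o^G=0$.

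Let $\delta=c\sqrt{r_b}$ for a small constant $c$. By (1), $\delta\to\infty$. Call robot $i$ *tame* if $e_i$, $e_i'$, and $e_i''$ are bounded by $\delta$ on $[u_0,u_1]$. We count the labelings for which some plan has $m=\lceil n/2\rceil$ tame robots.

Consider the window $[u_0,u_0+h]$ with $h=\delta^{-1/2}$. Since $\bar x_i$ is affine in $u$, a tame robot stays within $\delta h^2/8=1/8$ of its chord over this window. Round the endpoints of the chord to $\mathbb Z^k$. The resulting track stays within distance $1$ of the robot.

The $m$ tracks are therefore always more than $6$ apart, so they are distinct and conflict-free. They lie in a fixed cube with $V=O(r_b^k)=O(n)$ cells. By Lemma III.3, there are $e^{O(n)}$ possibilities for this set of tracks.

If the track of robot $i$ has endpoints $a$ and $b$, then
$$a=x_i^I+u_0(x_i^G-x_i^I)+O(\delta),\qquad \frac{b-a}{h}=x_i^G-x_i^I+O(\delta+1/h).$$
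As $1/h\le\delta$, the track determines both $x_i^I$ and $x_i^G$ to within $O(\delta)$. It is thus compatible with $O(\delta^{2k})$ start–goal pairs.

The other robots can be assigned goals in $(n-m)!$ ways, and $n!/(n-m)!\ge(n/2)^m$. So for a constant $C$ independent of $c$, the fraction of labelings counted is at most $(C\delta^{2k}/n)^m$. By compactness $\delta^{2k}/n\le c^{2k}(4\beta)^k$. For small $c$ the fraction is at most $4^{-m}\le2^{-n}$. ∎

Collisions also limit how fast the optimal effort can approach $J_0$.

**Theorem III.2.** *For a $\beta$-compact instance with $d=O(r_b)$ and random labels, the optimal effort $J^*$ satisfies*
$$\mathbb EJ^*\ge\bigl(1+\Omega(n^{-1/(kq)})\bigr)\,\mathbb EJ_0 .$$

*Proof.* Take $r=1$, so that $r_b=\Theta(n^{1/k})$. Cover the starts by at most $n/2$ disjoint cubes of constant size. Pairing robots within cubes gives at least $n/4$ disjoint pairs whose starts are within a constant distance $A$. Fix one pair $(i,j)$ and put $v=x_j^I-x_i^I$.

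Cover the goals by $O(\varepsilon^{1-k})$ disjoint prisms parallel to $v$, with cross-sections of diameter at most $\varepsilon r_b$. By Cauchy–Schwarz, the two goals lie in the same prism with probability $\Omega(\varepsilon^{k-1})-1/n$. By volume, they are within $(A+1)\varepsilon r_b$ of each other with probability $O(\varepsilon^k)$.

Fix a small constant $\varepsilon$. With probability $\Omega(1)$, the goals lie in the same prism and are farther apart than this. Then
$$x_j^G-x_i^G=-\lambda v+z,\qquad z\perp v,\qquad \|z\|\le\varepsilon r_b\le|\lambda| .$$
Exchanging the two goals negates $\lambda$, so we may also require $\lambda>0$.

On this event, let $t$ satisfy $\psi(t)=1/(1+\lambda)$. Since $\psi(t)=\Omega(t^q)$, we have $t=O(r_b^{-1/q})$. At time $t$ the two nominal positions differ by $z/(1+\lambda)$, which has norm less than $1$. So in any plan, one of the two robots has error $\|e(t)\|>1/2$.

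Taylor's formula and Cauchy–Schwarz give $\|e(t)\|^2\le t^{2q-1}\int\|e^{(q)}\|^2$. By Lemma III.1(a), the pair contributes $\Omega(r_b^{2-1/q})$ to $J-J_0$. Sum over the pairs and use $J_0=O(nr_b^2)$. ∎

### C. BSF and Upper Bounds on Optimality

BSF produces a sequence of moves. A *move* from $(p_i)$ to $(p_i')$ places robot $i$ at $p_i+\phi(t)(p_i'-p_i)$, with one profile $\phi$ shared by all robots. Its *length* is $\max_i\|p_i'-p_i\|$. It is *safe* if no collision occurs for any value $\phi\in[0,1]$. A *timing* assigns a duration and a profile to each move.

> **Algorithm 1: The BSF Pipeline**
>
> 1. **Book:** give each robot its own timetable flight $(p_i,p_i')$ near $(x_i^I,x_i^G)$.
> 2. **Shuffle:** rearrange the robots locally from $X^I$ to $(p_i)$.
> 3. **Fly:** perform the single move from $(p_i)$ to $(p_i')$.
> 4. **Shuffle:** rearrange the robots locally from $(p_i')$ to $X^G$.

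**Theorem III.3.** *For a spaced instance, BSF computes a sequence of safe moves from $X^I$ to $X^G$ in $O(n\log^2(r_b/r))$ operations. For random labels, each of the following is achieved by a collision-free timing of this sequence.*

*(i) $\mathbb ET\le\bigl(1+O((\log n/n)^{1/(2kq)})\bigr)\,\mathbb ET_0$, within the bounds $a_\nu$.*

*(ii) $\mathbb EL\le\bigl(1+O(n^{-1/(2k)})\bigr)\,\mathbb EL_0$.*

*(iii) $\mathbb EJ\le\bigl(1+O(n^{-1/(2kq)})\bigr)\,\mathbb EJ_0$.*

*(iv) For any fixed resting profile, $\mathbb E\Delta_i=O(\sqrt{rr_b})$ for every robot $i$.*

*In (i)–(iii), the ratios $T/T_0$, $L/L_0$, and $J/J_0$ also tend to $1$ in probability.*

The timing in (i) uses the time-optimal motion of a single robot on a line, which we take as given. The other timings are explicit. Combining (iv) with Theorem III.1 gives a tight bound.

**Corollary III.1.** *Let $q\ge2$ and fix a resting profile. For spaced, $\beta$-compact instances with random labels, the optimal mean deviation $\frac1n\sum_i\Delta_i$ has expectation $\Theta(\sqrt{rr_b})=\Theta(rn^{1/(2k)})$.*

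*Remark.* Part (iv) needs hypotheses on both the labels and the density. If every robot of a centrally symmetric formation is sent to the opposite point, all nominal trajectories meet at the center.

Next, suppose both formations fill a cube with a grid of pitch $2.1r$ and the labels are random. At $\phi=1/2$, the expected nominal density near the center is about $2^k$ times the initial density. This is more than fits by volume, so in expectation $\Omega(n)$ robots must deviate by $\Omega(r_b)$.

## IV. The BSF Pipeline in Detail

### A. The Timetable

We use the following classical fact about cyclic division algebras (compare [9], [10]), and include its proof.

**Lemma IV.1.** *There is an explicit full-rank lattice $\Lambda\subset\mathbb R^{k\times k}$ whose nonzero elements all satisfy $|\det M|\ge1$.*

*Proof.* For $k=2$, let $\alpha$ be a root of $x^2-x-1$ and put $\gamma(\alpha)=1-\alpha$. For $k=3$, let $\alpha=2\cos(2\pi/7)$, a root of $x^3+x^2-2x-1$, and put $\gamma(\alpha)=\alpha^2-2$.

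In both cases all roots are real, and $\gamma$ permutes them cyclically. It extends to an automorphism of $\mathcal O=\mathbb Z[\alpha]$ whose fixed elements are the integers. Both polynomials are irreducible modulo $2$, so $\mathcal O/2\mathcal O$ is a field.

For $a\in\mathcal O$, let $E(a)=\operatorname{diag}(a,\gamma a,\dots,\gamma^{k-1}a)$. Let $\Pi$ be the matrix with $\Pi_{j,j+1}=1$, $\Pi_{k,1}=2$, and zeros elsewhere. Then $\Pi^k=2I$ and $\Pi E(a)=E(\gamma a)\Pi$. Define
$$\Lambda=\Bigl\{\sum_{j=0}^{k-1}E(b_j)\Pi^j:\ b_j\in\mathcal O\Bigr\}.$$
The $k$ summands occupy disjoint entries. The diagonals of $E(1),\dots,E(\alpha^{k-1})$ form a nonsingular Vandermonde matrix. Hence $\Lambda$ is a full-rank lattice.

Applying $\gamma$ to the entries of $M\in\Lambda$ gives $\Pi M\Pi^{-1}$. So $\det M$ is fixed by $\gamma$ and is an integer. It remains to show that it is nonzero when $M\ne0$.

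After dividing $M$ by a power of $2$, some $b_j$ lies outside $2\mathcal O$. Take the least such $j$. Then
$$M\Pi^{-j}=\sum_{i\ge j}E(b_i)\Pi^{i-j}+\sum_{i<j}E(b_i/2)\Pi^{k+i-j}.$$
Modulo $2\mathcal O$, this matrix is upper triangular, and its diagonal entries $\gamma^ib_j$ are nonzero. Its determinant is therefore nonzero. ∎

Write $|v\wedge w|$ for the area of the parallelogram spanned by $v$ and $w$.

**Lemma IV.2 (Timetable).** *There are a constant $\mu\in(0,1]$ and a set $F\subset\mathbb R^k\times\mathbb R^k$ with the following properties. Each unit cube of the integer grid contains exactly one point of $F$, computable in $O(1)$ operations. Any two distinct points $(p,p'),(\tilde p,\tilde p')\in F$ satisfy*
$$|(p-\tilde p)\wedge(p'-\tilde p')|\ge\mu .$$

*Proof.* Rounding coordinates in a fixed basis of $\Lambda$ moves any matrix by less than a constant $\kappa\ge1$ in the Frobenius norm.

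For a unit cube with center $(c,c')$, form the matrix with columns $2\kappa c$ and $2\kappa c'$, together with a zero third column if $k=3$. Round it to $\Lambda$. Let $p,p'$ be the first two columns of the result, divided by $2\kappa$. Then $(p,p')$ is at distance less than $1/2$ from $(c,c')$, so it lies inside the cube. In particular, different cubes give different elements of $\Lambda$.

The difference of two such elements has columns $2\kappa(p-\tilde p)$ and $2\kappa(p'-\tilde p')$. If $k=3$, its third column has norm less than $2\kappa$. By Lemma IV.1,
$$1\le(2\kappa)^k\,|(p-\tilde p)\wedge(p'-\tilde p')| .$$
Take $\mu=(2\kappa)^{-k}$. ∎

This area bound is what prevents collisions. Suppose two robots have relative position $v$ before a move and $w$ after it. For every real $\phi$,
$$\bigl((1-\phi)v+\phi w\bigr)\wedge(w-v)=v\wedge w .$$
Hence their distance always satisfies
$$\|(1-\phi)v+\phi w\|\ \ge\ \frac{|v\wedge w|}{\|v\|+\|w\|}. \tag{3}$$

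### B. Book and Fly

Set
$$C_1=600/\mu,\qquad s=C_1\sqrt{rr_b},\qquad C_0=8C_1 .$$
By (1) and (2), a spaced instance has $\sigma=8sn^{-1/(2k)}\ge C_0r\ge30r$.

The *flights* are the points of $sF$. A *level-$j$ box*, for $j\ge0$, is a half-open cube of the grid $2^js\,\mathbb Z^{2k}$. It contains $t_j=4^{kj}$ flights. Robot $i$ belongs to the boxes that contain $(x_i^I,x_i^G)$.

Booking proceeds through the levels $j=0,1,\dots$. In each level-$j$ box, unbooked robots receive unused flights of that box until either the robots or the flights run out. Let $j_i$ be the level at which robot $i$ receives its flight $(p_i,p_i')$. With $w_j=2^{j+1}s$, we have
$$\|p_i-x_i^I\|\le w_{j_i},\qquad \|p_i'-x_i^G\|\le w_{j_i}. \tag{4}$$

**Lemma IV.3.** *For every labeling, booking takes $O(n\log^2n)$ operations. In the move from $(p_i)$ to $(p_i')$, all centers stay at least $30r$ apart for every real value of the profile.*

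*Proof.* Up to level $j$, the flights of a level-$j$ box go only to robots of that box. So all robots are booked once $t_j\ge n$, and there are $O(\log n)$ levels. At each level we sort the robots by box and scan the flights of each occupied box, stopping when its robots are booked. We inspect no more flights than the box has robots. This gives the running time.

By (1), $2^{j_i}\le2n^{1/(2k)}\le2\sqrt{r_b/r}$, so $w_{j_i}\le4C_1r_b$. Any two departure points are therefore within $(2+8C_1)r_b$ of each other, and so are any two arrival points. By Lemma IV.2 and (3), the distance between two robots is always at least
$$\frac{\mu s^2}{(4+16C_1)r_b}=\frac{600\,C_1}{4+16C_1}\,r\ge30r.\qquad ∎$$

**Lemma IV.4.** *For a spaced instance with random labels, $\Pr[j_i>j]\le2^{-t_j}$. Consequently, $U_i=(j_i+1)^{2q}w_{j_i}$ and $W=\max_iw_{j_i}$ satisfy*
$$\mathbb EU_i^2=O(s^2),\qquad \mathbb EW=O\bigl(s(\log n)^{1/(2k)}\bigr).$$

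*Proof.* A cube of side $\sigma/2$ in $\mathbb R^k$ contains at most one start. So a cube of side $2^js$ contains at most
$$N=(1+2^{j+1}s/\sigma)^k\le\bigl(2^{j-1}n^{1/(2k)}\bigr)^k$$
starts. The same bound holds for goals. Note that $N^2\le t_jn/16$.

If $j_i>j$, then the level-$j$ box of robot $i$ contains at least $t_j$ other robots. Condition on the goal of robot $i$, which fixes this box. A union bound over sets of $t_j$ other starts gives
$$\Pr[j_i>j]\le\Bigl(\frac{eN}{t_j}\Bigr)^{t_j}\Bigl(\frac N{n-1}\Bigr)^{t_j}\le2^{-t_j}.$$
This tail bound implies $\mathbb EU_i^2=O(s^2)$.

Let $j_*$ be the least level with $t_{j_*}\ge2\log_2n$. For $j\ge j_*$ we have $\Pr[\max_ij_i>j]\le n2^{-t_j}\le2^{-t_j/2}$. Hence $\mathbb EW=O(2^{j_*}s)$, as claimed. ∎

*Remark.* The constant $C_0$ obtained here is very large, because the proofs favor simplicity. The lattice itself is far less wasteful. For $k=2$ it has covolume $10$. Scale all of $\Lambda$ by slightly more than $\sqrt{8rR}$, and keep the flights between two discs of radius $R\gg r$. By (3), no two of them collide. There are about $\pi^2R^2/(640r^2)$ such flights, enough for robots covering $1.5\%$ of each disc.

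### C. Shuffle

The shuffle must be fast under derivative bounds, so it cannot proceed one grid step at a time. It must also keep the few robots with large $j_i$ from imposing long detours on the others.

Let $H=15r$. A *round of scale* $w\ge r$ is a sequence of safe moves that can be divided into groups indexed by $m=0,\dots,M$, where $2^MH=O(w)$. Group $m$ consists of $O(1)$ moves of length at most $2^mH$. The lengths $\ell_a$ of the moves in a round therefore satisfy
$$\sum_a\ell_a=O(w),\qquad \sum_a\ell_a^{1/q}=O(w^{1/q}). \tag{5}$$

**Lemma IV.5.** *Let $P$ and $P'$ be $30r$-separated configurations. Divide the robots into classes, and suppose that the robots of class $j$ have displacement at most $w_j$, where $w_j\ge r$. Then $P$ can be taken to $P'$ by the following sequence:*

1. *one safe move of length at most $13r$;*
2. *for each class $j$, a round of scale $w_j$ in which only that class moves;*
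3. *one more safe move of length at most $13r$.*

*The computation takes $O(n\log n\cdot\log(2\max_jw_j/r))$ operations.*

*Proof.* **Parking.** Call the points of $H\mathbb Z^k$ *sites*, and let $\mathbf 1=(1,\dots,1)$. Each site $z$ has an *entry spot* $z-6r\mathbf 1$ and an *exit spot* $z+6r\mathbf 1$.

The first move takes each robot to its nearest entry spot. Its length is at most $H\sqrt k/2<13r$, so the robots stay more than $4r$ apart and reach distinct spots. The last move is the reverse of the analogous move from $P'$ to the nearest exit spots.

Let $Hb_i$ and $Hb_i'$ be the entry and exit sites of robot $i$. The $b_i$ are distinct, and so are the $b_i'$. For class $j$, choose $M$ with $2^MH=O(w_j)$ such that $\|b_i-b_i'\|_\infty<2^M$ throughout the class.

In the round for class $j$, its robots move from their entry spots to the sites, are routed between sites, and then move to their exit spots. All other robots stay parked. The entry and exit moves are safe for two reasons. Robots at different sites stay at least $H-12r=3r$ apart. A parked robot at the same site occupies the opposite spot.

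**Stages.** A *stage of size $2^m$* displaces each robot $i$ of the class by $2^mH\varepsilon_i$, where $\varepsilon_i\in\{-1,0,1\}^k$. The robots must occupy distinct sites before and after it. We implement a stage by $k+2$ moves, with coordinate indices taken modulo $k$.

1. Each robot steps aside by the vector whose coordinate $e+1$ is $3r\varepsilon_{i,e}$, for every $e$.
2. For $e=1,\dots,k$ in turn, each robot slides along axis $e$ by $2^mH\varepsilon_{i,e}$.
3. Each robot undoes its side step.

In steps 1 and 3, the robots of the class are near distinct sites and stay at least $3r$ apart. During the slide along axis $e$, two robots with the same value of $\varepsilon_{\cdot,e}$ keep their relative position. Two robots with different values differ by at least $3r$ in coordinate $e+1$.

Throughout a stage, every robot of the class has some coordinate within $3r$ of $H\mathbb Z$. Every coordinate of a parked robot is at distance $6r$ from $H\mathbb Z$. So all $k+2$ moves are safe, and each has length at most $2^mH$.

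**Routing.** We apply Beneš's construction on the unbounded grid. Bit $m$ of an integer $z$ means $\lfloor z/2^m\rfloor\bmod2$. For $m=0,\dots,M-1$ and $e=1,\dots,k$, do the following.

Call two points of $\mathbb Z^k$ *partners* if they differ only in bit $m$ of coordinate $e$. Join two robots of the class if their current $b$'s are partners, and also if their current $b'$'s are partners. This graph is a union of two matchings, so it has a proper coloring by $0$ and $1$. Overwrite the bit in both $b_i$ and $b_i'$ by the color of robot $i$.

The $b_i$ remain distinct, and so do the $b_i'$. The change in the $b_i$ is a stage of size $2^m$, which we perform now. The change in the $b_i'$ is another such stage. These latter stages are undone at the end of the round, in reverse order.

After all these steps, $b_i\equiv b_i'\pmod{2^M}$. The vectors $\lfloor b_i/2^M\rfloor$ and $\lfloor b_i'/2^M\rfloor$ have not changed, and they differ by at most $1$ in each coordinate. So one stage of size $2^M$ takes the current $b_i$ to the current $b_i'$.

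There are at most $2k$ stages of each size, so the moves form a round. Each coloring costs $O(\log n)$ operations per robot of the class, by sorting. In the output, a move lists only the robots that take part in it. ∎

BSF applies Lemma IV.5 twice, with the booking levels as classes. The hypotheses hold by (4), Lemma IV.3, and $\sigma\ge30r$.

**Lemma IV.6.** *With rescaled copies of the profile $\psi$, a round of scale $w$ can be executed in either of two ways:*

*(a) in time $O(\tau(w))$, within the bounds $a_\nu$;*

*(b) in any time $\theta\le1$, with all derivatives of orders $1,\dots,q$ bounded by $O(w/\theta^q)$.*

*Proof.* (a) By Lemma III.1(b) and (c), move $a$ takes time $O((\ell_a/w)^{1/q}\tau(w))$. Sum over $a$ using (5).

(b) Let $S=\sum_a\ell_a^{1/q}$, and give move $a$ the duration $\theta_a=\theta\ell_a^{1/q}/S\le1$. Its derivatives of orders $1,\dots,q$ are $O(\ell_a/\theta_a^q)=O(S^q/\theta^q)=O(w/\theta^q)$. ∎

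### D. Performance Analysis of BSF

*Proof of Theorem III.3.* Safety and the running time follow from Lemmas IV.3 and IV.5, together with (1) and $W=O(r_b)$. We treat the first and last moves of each shuffle as rounds of scale $r$. For $\rho$ as in Lemma III.2,
$$s/\rho=O(n^{-1/(2k)}). \tag{6}$$

*(i) Makespan.* Time the shuffles by Lemma IV.6(a). Since the $w_j$ grow geometrically, Lemma III.1(b) bounds their total duration by $O(\tau(W))$.

The flight has length at most $D+2W$. Use the time-optimal profile for its length. Robots with shorter flights then obey the bounds as well. By Lemma IV.3, no collision occurs even if this profile leaves $[0,1]$. Subadditivity and Lemma III.1(b) give
$$T\le\tau(D)+O(\tau(W))\le T_0+O\Bigl(\frac W\rho+\Bigl(\frac W\rho\Bigr)^{1/q}\Bigr)\tau(\rho).$$
By Lemma IV.4, (6), and Jensen's inequality, the last term has expectation $O((\log n/n)^{1/(2kq)})\,\tau(\rho)$. By Lemma III.2, $\tau(\rho)=O(\mathbb ET_0)$.

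*(ii) Distance.* Use any monotone profiles. By (4) and (5), robot $i$ travels $d_i+O(w_{j_i})$. So $\mathbb E(L-L_0)=O(ns)$. The claim follows from (6) and Lemma III.2.

*(iii) Effort.* Give each shuffle the duration $\theta\le1/4$. Within it, allot $\theta/4$ to each of the first and last moves, and $\theta/(4(j+1)^2)$ to the round of class $j$. The robots wait for the remaining time. By Lemma IV.6(b), during the shuffles
$$\|x_i^{(\nu)}\|=O(U_i/\theta^q)\qquad(1\le\nu\le q). \tag{7}$$

Fly with the profile $\psi$ in the remaining time $1-2\theta$. In flight, robot $i$ spends effort at most $c_q(d_i+2U_i)^2/(1-2\theta)^{2q-1}$. Since $(d_i+2U_i)^2\le(1+\theta)d_i^2+8U_i^2/\theta$, we get
$$J\le(1+O(\theta))J_0+O(\theta^{1-2q})\sum_iU_i^2 .$$
Take $\theta=n^{-1/(2kq)}$. By Lemma IV.4 and (6), the last term has expectation $O(\theta n\rho^2)$. By Lemma III.2, this is $O(\theta)\,\mathbb EJ_0$.

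*(iv) Deviation.* Choose a constant $\theta\le1/4$ such that $\phi$ is constant on $[0,\theta]$ and on $[1-\theta,1]$. Run the shuffles in these intervals as in (iii), and fly with the profile $\phi$.

During the shuffles the nominal trajectory is at rest, so (5) and (7) bound the deviation by $O(U_i)$. During the flight,
$$x_i-\bar x_i=(1-\phi)(p_i-x_i^I)+\phi\,(p_i'-x_i^G).$$
By (4), this function and its first $q$ derivatives are $O(U_i)$. Hence $\mathbb E\Delta_i=O(s)$.

*Convergence in probability.* In (i)–(iii), the additive error terms have expectations $o(\tau(\rho))$, $o(n\rho)$, and $o(n\rho^2)$, respectively. Markov's inequality and Lemma III.2 show that the three ratios tend to $1$ in probability. ∎

### E. Arbitrary Labels and Densities

Without the hypotheses of Theorem III.3, the shuffle alone still carries the constant-factor guarantees of [1] and [2] over to higher-order dynamics. In the second case it needs a larger separation constant.

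**Corollary IV.1.** *For every labeling and at any density, there is a plan within the bounds $a_\nu$ with makespan $O(\tau(r_b+d))$. If $X^I$ and $X^G$ are $30r$-separated, there is one with makespan $O(T_0)$.*

*Proof.* Following the expansion step of [1], dilate each formation by a factor of $15$ about its center. Each dilation is one safe move of length $O(r_b)$, and the results are $30r$-separated. Connect them by Lemma IV.5 with a single class of scale $d+30r_b$. Time the moves by Lemmas III.1(c) and IV.6(a).

For the second statement, omit the dilations and use the scale $D$ if $D\ge r$. If $D<r$, the direct move is safe. ∎

The first bound is within a constant factor of optimal whenever $D=\Omega(r_b+d)$, which is the typical case in the setting of [1].

## V. Conclusion

For spaced formations with random labels, a swarm at small constant density can be reconfigured at essentially the cost of independent flight, under derivative bounds of any fixed order. All coordination takes place in two local rearrangements, at the scale $\sqrt{rr_b}$. At constant density and for $q\ge2$, this scale is optimal for tracking a resting profile.

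The results are asymptotic, our constant $C_0$ is large, and we report no experiments. Two questions remain open. The first is the largest density at which collision avoidance is asymptotically free when $q\ge2$. The second is the exact order of the relative excess effort. For spaced, compact instances with $d=O(r_b)$, Theorems III.2 and III.3 place it between $n^{-1/(kq)}$ and $n^{-1/(2kq)}$.

## References

[1] S. D. Han, E. J. Rodriguez, and J. Yu, "SEAR: A polynomial-time multi-robot path planning algorithm with expected constant-factor optimality guarantee," arXiv:1709.08215.

[2] E. D. Demaine, S. P. Fekete, P. Keldenich, H. Meijer, and C. Scheffer, "Coordinated motion planning: Reconfiguring a swarm of labeled robots with bounded stretch," *SIAM J. Comput.*, vol. 48, pp. 1727–1762, 2019.

[3] R. Chinta, S. D. Han, and J. Yu, "Coordinating the motion of labeled discs with optimality guarantees under extreme density," arXiv:1807.03347.

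[4] T. Guo and J. Yu, "Sub-1.5 time-optimal multi-robot path planning on grids in polynomial time," arXiv:2201.08976; see also arXiv:2408.05385.

[5] A. Moldagalieva, J. Ortiz-Haro, M. Toussaint, and W. Hönig, "db-CBS: Discontinuity-bounded conflict-based search for multi-robot kinodynamic motion planning," in *Proc. ICRA*, 2024.

[6] J. Kamm, A. Terpin, and R. D'Andrea, "Contact-based optimization for collision-free motion planning for a million robots," arXiv:2610.41548.

[7] J. Li, R. Zhang, and G. Zardini, "Real-time kinodynamic multi-agent motion planning," arXiv:2611.29548.

[8] M. Turpin, N. Michael, and V. Kumar, "CAPT: Concurrent assignment and planning of trajectories for multiple robots," *Int. J. Robotics Research*, vol. 33, 2014.

[9] B. A. Sethuraman, B. S. Rajan, and V. Shashidhar, "Full-diversity, high-rate space-time block codes from division algebras," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

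[10] F. Oggier, G. Rekaya, J.-C. Belfiore, and E. Viterbo, "Perfect space-time block codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[11] K. Kuperberg, "A nonparallel cylinder packing with positive density," *Mathematika*, vol. 37, 1990.

[12] I. Benjamini, A. Shamov, and B. Weiss, "Non-colliding billiards in the plane," arXiv:2605.23575.

[13] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[14] N. Constantinides et al., "Optimal routing protocols for reconfigurable atom arrays," arXiv:2411.05061.

[15] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[16] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *Amer. J. Math.*, vol. 99, 1977.

[17] D. Mellinger and V. Kumar, "Minimum snap trajectory generation and control for quadrotors," in *Proc. ICRA*, 2011.
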